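\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{{\cal K}}
\newcommand{\cV}{{\cal V}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{Learning in Both Channels: Convergence and Oscillation in Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the connections that carry errors to the deep synapses of a network are themselves plastic, learning is in general not a gradient process. Baldi, Sadowski, and Lu analyzed two algorithms of this kind, adaptive random backpropagation (ARBP) and its skipped version (ASRBP), in linear chains and in networks with one input, one hidden layer, and one output. They left the general linear case open. Here we prove convergence for linear networks of any depth, with any number of inputs and outputs. If the hidden layers are wide and the two channels start from independent Gaussian weights with arbitrary fixed gains, both algorithms converge exponentially to a global minimum with high probability, for a class of data containing all problems with whitened inputs and all autoencoders. For ARBP we remove the condition on the data in three cases: 1) one hidden layer; 2) one output and small initial weights; and 3) initial weights that decrease rapidly with the layer. For ASRBP we extend convergence from almost all initial conditions from chains to hidden layers of arbitrary sizes. Finally, we show that the convergence theorem previously stated for ARBP in chains is false, and we correct it. From small Gaussian weights, a deep chain oscillates forever with probability tending to one as the depth increases.
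\end{abstract}

\section{Introduction}

A deep synapse can only learn from errors that are physically delivered to it. Backpropagation delivers them through exact transposed copies of the forward weights. Random backpropagation \cite{lillicrap} and its skipped version \cite{nokland,rbp} use fixed random weights instead, but then require a second kind of synapse, one that never learns. It is more economical to let both channels adapt by the same Hebbian rule, which gives the algorithms ARBP and ASRBP \cite{rbp,sym}.

Whether these algorithms converge is a difficult question even in linear networks. The main mathematical statements of Baldi, Sadowski, and Lu \cite{sym} concern the chain ${\cal A}[1,\ldots,1]$ (their Theorems 4 and 4') and the architecture ${\cal A}[1,N,1]$ (their Theorem 5). In these cases the error is a scalar and the weights move along a curve. For general architectures they show that ARBP preserves the difference between forward and backward weights, so that small initial weights remain nearly symmetric. This does not settle convergence, because the difference is as large as the weights themselves during the phase in which the network must leave the origin.

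We find that width can decide the outcome of this phase. Our main result, Theorem 5, shows that both algorithms converge exponentially to a global minimum in wide, randomly initialized networks of any depth and any input and output dimensions. It needs no initial symmetry, weight decay, or separation of time scales. It assumes a commutation condition on the data, which Theorems 4, 6, and 7 remove for ARBP in three different settings. Theorem 3 contains the ASRBP convergence statements of \cite{sym} for linear networks as special cases. In the opposite direction, Theorem 2 shows that Theorems 3 and 4 of \cite{sym} fail on an open set of initial conditions.

We first set up the problem and the learning equations. We then proceed from chains to general architectures, and end by discussing related work and the cases that remain open.

\section{The Learning Channel and the Convergence Problem}

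\subsection{Basic Notation}

We consider a linear architecture ${\cal A}[N_0,\ldots,N_L]$ with $L\geq2$, and write $n=N_0$ and $m=N_L$. The forward matrix $A_i$ has size $N_i\times N_{i-1}$. The matrix $C_i$, for $1\leq i\leq L-1$, carries the error signal into layer $i$. We let:
\be
H_i=A_i\cdots A_1,\qquad H_0=\Id,\qquad P=H_L
\ee
The Frobenius norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and the operator norm is $\|\cdot\|$. The collection of all the matrices $A_i,C_i$ is $\theta$, and $\|\theta\|$ is the largest of their operator norms. The $k$-th largest eigenvalue of a symmetric matrix $D$ is $\lambda_k(D)$.

\subsection{The Error Function}

The inputs $I$ and targets $T$ enter through $\Sigma=E(II^\top)$ and $\Sigma_{TI}=E(TI^\top)$. We assume that $\Sigma$ is positive definite, with extreme eigenvalues $\lambda\leq\Lambda$. Nothing is lost by this, since the restriction of $A_1$ to the kernel of $\Sigma$ neither changes nor affects the other weights. Let:
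\be
Y=\Sigma_{TI}\Sigma^{-1},\qquad G=\Sigma_{TI}-P\Sigma,\qquad F=\tfrac12|(Y-P)\Sigma^{1/2}|^2
\ee
Thus $F$ is the excess of the error ${\cal E}=\frac12E|T-PI|^2$ over its minimum among all linear maps, and:
\be
F'=-\langle G,P'\rangle,\qquad 2\lambda F\leq|G|^2\leq2\Lambda F
\label{eq:F}
\ee
We say that a trajectory {\it converges to a global minimum} if it exists for all $t\geq0$ and all the weights, in both channels, converge to a fixed point with $P=Y$. The convergence is {\it exponential} if $F$ decays exponentially.

\section{Adaptive Random Backpropagation and its Skipped Variant}

\subsection{The Learning Equations}

Let $B_i$ be the total map from the output error to layer $i$. Then $B_L=\Id$, while $B_i=C_i\cdots C_{L-1}$ in ARBP and $B_i=C_i$ in ASRBP. Each weight changes by the product of the forward activity at one end and the error signal at the other. Averaging over the data, in the limit of a small learning rate, gives the system of \cite[Section 5.7]{sym}:\footnote{The differential equations for $C_i$ are printed there with $H_{i-1}$. The matrix sizes, and the special cases treated there, require $H_i$.}
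\be
A_i'=B_iGH_{i-1}^\top,\qquad
C_i'=\begin{cases}H_iG^\top B_{i+1}^\top&\text{(ARBP)}\\ H_iG^\top&\text{(ASRBP)}\end{cases}
\label{eq:sys}
\ee
The input-output map satisfies $P'=\cK(G)$, where:
\be
\cK(X)=\sum_{i=1}^LM_iXH_{i-1}^\top H_{i-1},\qquad M_i=A_L\cdots A_{i+1}B_i,\qquad M_L=\Id
\label{eq:kernel}
\ee
We write $\cK\geq\gamma$ if $\langle X,\cK(X)\rangle\geq\gamma|X|^2$ for all $m\times n$ matrices $X$. In backpropagation every $M_i$ is positive semidefinite. Here this can fail, and the error can increase.

\subsection{The Conserved Quantities}

In both algorithms $A_i'A_i^\top=B_iGH_i^\top=C_i(C_i')^\top$. Hence the first of the matrices:
\be
D_i=A_iA_i^\top-C_iC_i^\top,\qquad K_i=C_i-A_{i+1}^\top\qquad(1\leq i\leq L-1)
\ee
is constant. As observed in \cite{sym}, in ARBP every $K_i$ is constant too. In ASRBP this holds for $K_{L-1}$. These facts remain true if $G$ is replaced by any function of time.

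\section{Mathematical Analyses}

\subsection{General Considerations}

If a bounded trajectory satisfies $\cK\geq\gamma>0$ at all times, Equation \ref{eq:F} gives:
\be
F(t)\leq F(0)e^{-2\lambda\gamma t}
\label{eq:rate}
\ee
Since $\|\theta'\|=O(|G|)$, the trajectory then has finite length and converges to a global minimum. We need a local version of this fact that is uniform in the widths.

\head{Lemma 1:} Given $R,\gamma>0$ there is $\zeta>0$, depending only on $R,\gamma,L$, a lower bound on $\lambda$, and an upper bound on $\Lambda$, with the following property. If at some time $\|\theta\|\leq R$, $\cK\geq3\gamma/4$, and $F\leq\zeta$, then $\cK\geq\gamma/2$ at all later times and the trajectory converges to a global minimum.

\head{Proof:} On bounded sets, products of matrices are Lipschitz in the operator norm, with constants independent of their sizes. Thus $\cK\geq\gamma/2$ on a ball of radius $r=r(R,\gamma,L)\leq1$ around the given point, and $\|\theta'\|\leq C|G|$ there. While the trajectory is in this ball, $F'\leq-\lambda\gamma F$, so it travels at most $2C\sqrt{2\Lambda\zeta}/(\lambda\gamma)$. Choose $\zeta$ to make this less than $r$. \done

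The next lemma shows that in ARBP large weights are automatically aligned. It adapts the approximate balancedness estimate for gradient descent in \cite{arora}.

\head{Lemma 2:} In ARBP, suppose that $\|D_i\|\leq\rho^2$ and $\|K_i\|\leq2\rho$ for all $i$, where $\rho>0$. This holds along any trajectory with $\|\theta(0)\|\leq\rho$. Then $\|A_i\|$ and $\|A_{i+1}\|$ differ by at most $3\rho$. If $r=\max_i\|A_i\|\geq15L^2\rho$, then $\|P\|\geq r^L/2$. If in addition $m=1$, then $\cK\geq r^{2L-2}/8$.

\head{Proof:} The number $\|C_i\|$ is within $\rho$ of $\|A_i\|$ and within $2\rho$ of $\|A_{i+1}\|$, which gives the first assertion. For $r\geq\rho$, expanding $C_iC_i^\top$ gives:
\be
\|A_iA_i^\top-A_{i+1}^\top A_{i+1}\|\leq\rho^2+4\rho r+4\rho^2\leq9\rho r
\ee
Let $Q=A_L\cdots A_{i+1}$ have $k=L-i\geq1$ factors. In $QQ^\top$, replace the central factor $(A_jA_j^\top)^{j-i}$ by $(A_{j+1}^\top A_{j+1})^{j-i}$, successively for $j=i+1,\ldots,L-1$. This produces $(A_LA_L^\top)^k$ after $k(k-1)/2$ single replacements, each of which costs at most $9\rho r^{2k-1}$. Therefore:
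\be
\|Q\|^2\geq(r-3L\rho)^{2k}-5L^2\rho r^{2k-1}\geq r^{2k}(1-11L^2\rho/r)\geq r^{2k}/4
\ee
The case $i=0$ is the bound on $P$. If $m=1$ and $1\leq i<L$, then $M_i=QB_i$ is a scalar, and:
\be
M_i\geq\|Q\|^2-r^k\big((r+2\rho)^k-r^k\big)\geq r^{2k}\big(\tfrac14-(e^{1/15}-1)\big)\geq r^{2k}/8
\ee
Every term of Equation \ref{eq:kernel} is then nonnegative, and the first gives the bound on $\cK$. \done

\head{Theorem 1:} For every architecture, all data, and every initial condition, the ARBP trajectory exists for all $t\geq0$ and is bounded. If $\|\theta(0)\|\leq\rho$ with $\rho>0$, then:
\be
\|\theta(t)\|\leq R=2\sqrt m\,r_0,\qquad r_0=\max\Big\{15L^2\rho,\ \big(2\sqrt{\Lambda/\lambda}\,|Y|\big)^{1/L}\Big\}
\label{eq:R}
\ee

\head{Proof:} We have:
\be
\tfrac12(|A_L|^2)'=\langle G,P\rangle=\langle Y\Sigma^{1/2},P\Sigma^{1/2}\rangle-|P\Sigma^{1/2}|^2
\ee
This is negative when $|P|>\sqrt{\Lambda/\lambda}\,|Y|$. By Lemma 2, that is the case whenever $|A_L|>\sqrt m\,r_0$, because then $\|A_L\|>r_0$. Thus $|A_L|\leq\sqrt m\,r_0$ at all times, and every weight matrix has norm at most $\sqrt m\,r_0+3L\rho\leq R$. \done

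We will also use the following bounds \cite[Theorem II.13]{ds}. If $W$ is a $p\times q$ matrix of independent standard Gaussians, with $p\geq q$ and smallest singular value $s_{\min}(W)$, then for $u>0$ each of the inequalities:
\be
\|W\|\leq\sqrt p+\sqrt q+u,\qquad s_{\min}(W)\geq\sqrt p-\sqrt q-u
\label{eq:gauss}
\ee
fails with probability at most $e^{-u^2/2}$.

\subsection{The Linear Chain: ${\cal A}[1,\ldots,1]$}

{\bf Derivation of the System (ARBP):} Write $a_i,c_i$ for the scalar weights, $\alpha=\Sigma_{TI}$, and $\beta=\Sigma$. After substituting $c_i=a_{i+1}+K_i$, the vector $a=(a_1,\ldots,a_L)$ satisfies:
\be
a'=(\alpha-\beta P)V(a),\qquad V_i=a_1\cdots a_{i-1}c_i\cdots c_{L-1}
\ee
It stays in the connected component $\Gamma$ of $a(0)$ in the set:
\be
\{a\in\R^L:\ a_i^2-(a_{i+1}+K_i)^2=D_i\ \text{ for }1\leq i\leq L-1\}
\label{eq:curve}
\ee
Note that $\Gamma$ does not depend on the data. For $1\leq i\leq L-2$, we say that the initial condition has a {\it trap} at $i$ if:
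\be
|a_i|<|c_i|,\qquad|c_{i+1}|<|a_{i+1}|,\qquad c_ia_{i+1}<0
\ee

\head{Theorem 2:} For almost every initial condition, the following holds for all data. If $\Gamma$ is bounded and $\alpha/\beta\notin P(\Gamma)$, the ARBP trajectory is periodic and nonconstant. Otherwise it converges to a global minimum. A trap forces $\Gamma$ to be bounded. If $\alpha\neq0$ and the initial weights are independent ${\cal N}(0,\epsilon^2)$, then as $\epsilon\to0$ the probability of a nonconstant periodic trajectory has a limit $p_L$, with:
\be
p_2=0,\qquad p_3=\frac18,\qquad p_L\geq1-\sqrt2\Big(\frac{2+\sqrt2}4\Big)^L
\ee

\head{Proof:} Fix the $K_i$, and let $f:\R^L\to\R^{L-1}$ be given by the left-hand sides in Equation \ref{eq:curve}. Its Jacobian is bidiagonal, with maximal minors $\pm2^{L-1}V_i$. Thus $f$ is a submersion exactly where $V\neq0$, which is almost everywhere. By Sard's theorem the critical values of $f$ form a null set, and hence so does their preimage. Therefore, for almost every initial condition, $\Gamma$ is a smooth connected curve, closed as a subset of $\R^L$, and $V$ is a nowhere vanishing tangent field on it.

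If $\Gamma$ is bounded, it is diffeomorphic to a circle. The motion is periodic if $\alpha-\beta P$ has no zero on this circle, and otherwise converges to a zero.

If $\Gamma$ is unbounded, it is a single orbit $a(s)$ of $da/ds=V$, with $s_-<s<s_+$, which tends to infinity at both ends. By Lemma 2, $|a_L|$ and $|P|$ tend to infinity at both ends. Since $d(a_L^2)/ds=2P$, we must have $P\to+\infty$ at $s_+$ and $P\to-\infty$ at $s_-$. Learning follows $s'=\alpha-\beta P(a(s))$, whose right-hand side is positive near $s_-$ and negative near $s_+$. So $s(t)$ converges to one of its zeros.

At a trap $D_i<0<D_{i+1}$, so neither $c_i$ nor $a_{i+1}$ vanishes on $\Gamma$. Their signs stay opposite, and $|c_i|+|a_{i+1}|=|K_i|$. The first assertion of Lemma 2 then bounds all of $\Gamma$.

Multiplying the initial weights by $\epsilon$ multiplies $\Gamma$ by $\epsilon$ and $P(\Gamma)$ by $\epsilon^L$. Hence $p_L$ exists and is the probability that $\Gamma$ is bounded. For $L=2$, $\Gamma$ is a branch of a hyperbola, so $p_2=0$. In general, a trap at $i$ has probability $1/8$, depends only on the pairs $(a_i,c_i)$ and $(a_{i+1},c_{i+1})$, and excludes a trap at $i-1$. The probability $q_l$ of having no trap among $l$ hidden layers therefore satisfies:
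\be
q_0=q_1=1,\qquad q_l=q_{l-1}-q_{l-2}/8
\ee
Thus $q_{L-1}=\sqrt2(r_+^L-r_-^L)$ with $r_\pm=(2\pm\sqrt2)/4$, which gives the lower bound.

For $L=3$, the curve is almost surely unbounded when there is no trap. Indeed, if $D_1>0$ it is a graph over a branch of the hyperbola $a_2^2-c_2^2=D_2$. If $D_2<0$ it is a graph over a branch of $a_1^2-c_1^2=D_1$. If $D_1<0<D_2$ and $c_1a_2>0$, one can increase $|a_2|$ and $|c_1|$ indefinitely and solve continuously for $a_1$ and $c_2$. So $p_3=1/8$. \done

\head{Remark:} For an explicit example take $L=3$, $\alpha=\beta=1$, and:
\be
(a_1,a_2,a_3,c_1,c_2)=(0,1,\tfrac12,-1,\tfrac12)
\ee
On $\Gamma$ we have $a_1^2=(2-a_2)^2-1$, $c_2^2=a_3^2=a_2^2-\frac34$, and $\sqrt3/2\leq a_2\leq1$. Thus $|P|<1/2$. Also $a_1$ and $c_2$ never vanish together, so $V\neq0$ and the trajectory is periodic. This contradicts Theorems 3 and 4 of \cite{sym}. Their proofs reduce the system to an equation $a_L'=Q(a_L)$. This requires choosing square roots in Equation \ref{eq:curve}, and along a closed curve the choices change.

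\subsection{Adding Width: ${\cal A}[1,N_1,\ldots,N_{L-1},1]$}

{\bf Derivation of the System (ASRBP):} Here $c_i=C_i$ and $h_i=H_i$ are vectors. The trajectory is $\theta(s(t))$, where $s'=\alpha-\beta P$, $s(0)=0$, and for $1\leq i\leq L-1$:
\be
\frac{dA_i}{ds}=c_ih_{i-1}^\top,\qquad\frac{dc_i}{ds}=A_ih_{i-1},\qquad h_0=1,\qquad A_L^\top=c_{L-1}-K_{L-1}
\label{eq:free}
\ee
Given the lower layers, the equations for layer $i$ are linear. So $\theta(s)$ exists for all real $s$.

\head{Theorem 3:} For any depth and any hidden layer sizes, there is a null set of initial conditions outside of which ASRBP converges to a global minimum for all data.

\head{Proof:} We first prove a claim about a single neuron. Let $h(s)$ be a continuous vector function with $\liminf_{s\to\infty}|h|>0$ and $h/|h|\to u$. Consider the linear system:
\be
\frac{dx}{ds}=yh,\qquad\frac{dy}{ds}=x\cdot h
\label{eq:row}
\ee
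We claim that there are a function $\phi(s)\to+\infty$ and a nonzero linear form $\ell$ such that every solution satisfies $(x,y)/\phi\to\ell(x(0),y(0))\,(u,1)$.

The system preserves the bilinear form $y\tilde y-x\cdot\tilde x$. Let $(\xi,\phi)$ be the solution starting from $(0,1)$. Then $\phi=\sqrt{1+|\xi|^2}$ and $\xi=\int_0^s\phi h$. Since $\int_0^\infty\phi|h|=\infty$, we have $\xi/\int_0^s\phi|h|\to u$. Hence $\phi\to\infty$, $\xi/\phi\to u$, and $d\phi/ds=\xi\cdot h\geq\phi|h|/2$ for large $s$.

For any solution let $\omega=\phi x-y\xi$. Using $y\phi-x\cdot\xi=y(0)$, we get:
\be
|\omega|^2=\phi^2(|x|^2-y^2)+2\phi y\,y(0)-y^2\leq\phi^2\big(|x|^2-y^2+y(0)^2\big)=\phi^2|x(0)|^2
\ee
It follows that for large $s$:
\be
\Big|\frac d{ds}\frac y\phi\Big|=\frac{|\omega\cdot h|}{\phi^2}\leq\frac{2|x(0)|}{\phi^2}\frac{d\phi}{ds}
\ee
The right-hand side is integrable. So $y/\phi$ has a limit $\ell$, which is linear in the initial condition, and $\ell(0,1)=1$. Finally $x/\phi=(y/\phi)(\xi/\phi)+\omega/\phi^2\to\ell u$. This proves the claim.

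The function $h_0=1$ satisfies the hypotheses of the claim. Suppose that $h_{i-1}$ does. Each row of $[A_i,c_i]$ solves Equation \ref{eq:row} with $h=h_{i-1}$. Hence, for some vector $b$:
\be
c_i=\phi\,(b+o(1)),\qquad A_i=\phi\,(bu^\top+o(1)),\qquad h_i=\phi\,|h_{i-1}|\,(b+o(1))
\ee
For fixed lower layers, $b=0$ only on a proper linear subspace of initial values of layer $i$. By induction and Fubini's theorem, outside a null set we have $b\neq0$ in every hidden layer, and each $h_i$ again satisfies the hypotheses. In the last hidden layer this gives:
\be
P=(c_{L-1}-K_{L-1})\cdot h_{L-1}=\phi^2|h_{L-2}|\,(|b|^2+o(1))\to+\infty
\ee
Replacing $s$ by $-s$ gives Equation \ref{eq:free} with $h_0=-1$, and the same argument shows that $P\to-\infty$ as $s\to-\infty$. Therefore the solution of $s'=\alpha-\beta P(s)$ converges to a zero of its right-hand side. \done

\subsection{The General Three-Layer Case: ${\cal A}[n,N,m]$}

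{\bf Derivation of the System (ARBP=ASRBP):} With several inputs or outputs, there is in general no reduction to one dimension. The system is:
\be
A_1'=C_1G,\qquad A_2'=GA_1^\top,\qquad C_1=A_2^\top+K_1
\ee

\head{Theorem 4:} If $N\geq n$ and $\gamma=\lambda_n(D_1)-\|K_1\|^2/4>0$, then for all data the trajectory converges to a global minimum and satisfies Equation \ref{eq:rate}. If $N\geq100\max(n,m)$ and all the initial weights are independent ${\cal N}(0,\sigma^2)$, for any $\sigma>0$, then $\gamma\geq\sigma^2N/8$ with probability at least $1-2e^{-N/5000}$.

\head{Proof:} Since $A_1A_1^\top\succeq D_1$, we have $A_1^\top A_1\succeq\lambda_n(D_1)\Id$ at all times. Completing a square:
\be
\langle X,\cK(X)\rangle=|XA_1^\top|^2+|C_1X|^2-\langle K_1X,C_1X\rangle\geq\gamma|X|^2
\ee
With Theorem 1 this proves the first assertion. For the second, compress $D_1$ to the orthogonal complement of the range of $C_1(0)$. This gives $\lambda_n(D_1)\geq\sigma^2s_{\min}(W)^2$, where $W$ is a standard Gaussian matrix of size $(N-m)\times n$. The entries of $K_1$ have variance $2\sigma^2$. Equation \ref{eq:gauss} with $u=\sqrt N/50$ gives $\lambda_n(D_1)\geq0.76\sigma^2N$ and $\|K_1\|^2/4\leq0.63\sigma^2N$, with the stated probability. \done

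\head{Remark:} Without a condition on the width, convergence to a global minimum can fail on an open set, and Theorem 3 does not extend to two inputs. In ${\cal A}[2,1,1]$ write $A_1=(x,y)$, $A_2=w$, $C_1=c$, and take:
\be
\Sigma=\begin{pmatrix}3&2\\2&3\end{pmatrix},\qquad\Sigma_{TI}=(3,3)
\ee
The point $(x,y,w,c)=(1,0,1,0)$ is fixed, with $G=(0,1)$. Near it, $(y,c,D_1,K_1)$ are coordinates. The last two are conserved, and the linearization in the first two is $y'=c$, $c'=-y-3c$, which has negative eigenvalues. This attracting fixed point persists for nearby values of $(D_1,K_1)$. So all nearby trajectories converge to points with $G\neq0$, although the architecture can realize $P=Y$.

\subsection{The General Linear Case: ${\cal A}[n,N_1,\ldots,N_{L-1},m]$}

{\bf Initialization and Data:} Fix $L,n,m$, a number $\kappa\geq1$, and positive gains $\sigma_1,\ldots,\sigma_L$ and $\tau_1,\ldots,\tau_{L-1}$. Let the hidden widths satisfy $N\leq N_i\leq\kappa N$. In the {\it Gaussian initialization} all the weights are independent centered Gaussians. For $i<L$, the entries of $A_i$ and $C_i$ have variances $\sigma_i^2/N_i$ and $\tau_i^2/N_i$. Those of $A_L$ have variance $\sigma_L^2/N_{L-1}$. These are the orders of magnitude of the initialization \cite{glorot} used in the simulations of \cite{sym}. With this scaling, fitting $Y\neq0$ requires a change in the weights that does not vanish as $N$ grows.

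We call the data {\it commuting} if $\Sigma$ commutes with $\Sigma_{TI}^\top\Sigma_{TI}$. This holds for whitened inputs with arbitrary targets, and for autoencoders with arbitrary inputs.

\head{Theorem 5:} For any depth, any gains, and any commuting data, there are constants $c,N_*,\delta>0$ with the following property. If $N\geq N_*$, then with probability at least $1-e^{-cN}$ over the Gaussian initialization, ARBP converges to a global minimum, the error never increases, and:
\be
F(t)\leq F(0)e^{-\lambda\gamma t}\quad\text{for all }t\geq0,\qquad\gamma=(\sigma_1\cdots\sigma_{L-1})^2
\label{eq:main}
\ee
On the same event, these conclusions hold for all data $(\Sigma,\Sigma_{TI})$ within distance $\delta$ of the given data, commuting or not. The same statements hold for ASRBP.

\head{Proof:} We construct a deterministic model network, solve the problem there by positivity, and show that the random network follows the model until Lemma 1 applies.

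\medskip\noindent{\it Step 1: The model.} Form a directed graph whose vertices are the layers. Give it one edge for each of $A_1,\ldots,A_{L-1},C_1,\ldots,C_{L-1}$, going from the layer on which the matrix acts to the layer that receives its output. No edge enters layer $0$ or layer $L$. A {\it path} consists of an input or output neuron, followed by a finite directed walk starting from its layer. Let $\cV_i$ be the real Hilbert space with an orthonormal basis $e_w$ indexed by the paths that end in layer $i$. In particular $\cV_0=\R^n$ and $\cV_L=\R^m$. Writing $wW$ for the path $w$ extended by the edge $W$, define:
\be
\hat A_i(0)e_w=\sigma_ie_{wA_i},\qquad\hat C_i(0)e_w=\tau_ie_{wC_i}\quad(i<L),\qquad\hat A_L(0)=0
\ee
Equation \ref{eq:sys} is a polynomial differential equation on tuples of bounded operators. It has a unique maximal solution $\hat\theta(t)$ with this initial value, which continues as long as it is bounded. Hats denote quantities computed from $\hat\theta$.

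\medskip\noindent{\it Step 2: The model learns.} Orthogonal changes of the input and output bases preserve both the equations and the Gaussian law. Since the data are commuting, we may assume that $\Sigma={\rm diag}(\beta_j)$ and that $\Sigma_{TI}$ is rectangular diagonal, with entries $\alpha_j\geq0$ for $j\leq\min(n,m)$.

Split each $\cV_i$ into blocks, where block $j$ is spanned by the paths starting from input $j$ or output $j$. The initial operators are block diagonal, and the equations preserve this property. Each block evolves on its own. A block with $j>\min(n,m)$ lacks either an input or an output, and does not move. In any other block, $\hat G$ is a scalar $g=\alpha_j-\beta_j\hat P_{jj}$, with $g(0)=\alpha_j\geq0$. A state with $g=0$ is a fixed point of the block, so by uniqueness $g\geq0$ at all times.

The operators with nonnegative entries in the path bases form a closed cone, stable under sums, products, and transposition. Regard $\hat G(t)$ as a given nonnegative function and solve Equation \ref{eq:sys} by Picard iteration. This shows that all the entries of $\hat\theta(t)$ are nonnegative, and hence also nondecreasing. Consequently each $\hat M_i$ is diagonal and nonnegative, and for $i<L$ each $\hat H_i^\top\hat H_i$ is diagonal with entries at least $(\sigma_1\cdots\sigma_i)^2$. Since $\hat M_L=\Id$, the map $\hat\cK$ multiplies each entry of $X$ by a number that is at least $\gamma$. On the interval of existence we thus have:
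\be
\hat\cK\geq\gamma,\qquad\hat F(t)\leq\hat F(0)e^{-2\lambda\gamma t}
\label{eq:model}
\ee
In particular $\hat P$ is bounded and $|\hat G|$ is integrable. From $(|\hat A_L|^2)'=2\langle\hat G,\hat P\rangle$, it follows that $\hat A_L$ is bounded. In ARBP, the conservation of $K_i$ and $D_i$ bounds all the other operators, from the top down. In ASRBP, $\hat C_{L-1}-\hat C_{L-1}(0)=\hat A_L^\top$, and for $2\leq i\leq L-1$ we have, entry by entry:
\be
\hat C_i'=\hat A_i\hat C_{i-1}'\geq\hat A_i(0)\hat C_{i-1}'\geq0
\ee
Since $\hat A_i(0)/\sigma_i$ is an isometry, integration gives $|\hat C_i-\hat C_i(0)|\geq\sigma_i|\hat C_{i-1}-\hat C_{i-1}(0)|$. So all the $\hat C_i$ are bounded, and the conservation of $D_i$ bounds the $\hat A_i$. In both cases $\hat\theta$ exists for all $t\geq0$, and $\hat R=\sup_t\|\hat\theta(t)\|$ is finite.

\medskip\noindent{\it Step 3: Paths in the random network.} For each path $w$ define a vector $x_w$ in the finite layer where $w$ ends. For a path of length zero it is the corresponding coordinate vector, and:
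\be
x_{wA_i}=A_i(0)x_w/\sigma_i,\qquad x_{wC_i}=C_i(0)x_w/\tau_i
\ee
Call an event {\it overwhelming} if its complement has probability at most $e^{-cN}$, for some $c>0$ and all large $N$. By Equation \ref{eq:gauss}, the event $\|\theta(0)\|\leq\rho$ is overwhelming, where $\rho$ is $2+\sqrt\kappa$ times the largest gain. We claim that, for fixed $k$ and $\eta>0$, it is also overwhelming that:
\be
|x_w\cdot x_{w'}-\delta_{ww'}|\leq\eta
\label{eq:gram}
\ee
for all paths $w,w'$ of length at most $k$ that end in the same layer.

Generate these vectors one at a time, in order of length. Suppose that the next one is $Wx_w$, where $W$ has independent ${\cal N}(0,1/N_i)$ entries. Let $S$ be the span of the vectors to which $W$ has already been applied. These are earlier vectors $x_{w'}$ with $w'\neq w$. Each multiplication so far has used a vector determined by the preceding ones. Hence, conditionally on the past, the restriction of $W$ to $S^\perp$ still has its original Gaussian law.

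Write $x_w=x^\parallel+x^\perp$, with $x^\parallel\in S$ and $x^\perp\in S^\perp$. If the earlier vectors satisfy Equation \ref{eq:gram} with a sufficiently small tolerance $\eta'$, then $|x^\parallel|=O(\eta')$, and $|Wx^\parallel|=O(\eta')$ when $\|\theta(0)\|\leq\rho$. The vector $Wx^\perp$ is conditionally ${\cal N}(0,|x^\perp|^2\Id/N_i)$. By Gaussian concentration, overwhelmingly its squared norm is within $\eta'$ of $|x^\perp|^2$ and its inner products with the earlier vectors are at most $\eta'$ in absolute value. Thus the tolerance grows by at most a constant factor at each step. The number of steps does not depend on $N$, so the claim follows.

\medskip\noindent{\it Step 4: Comparison on a finite interval.} Let $\Pi_k$ be the projection onto the paths of length at most $k$. Define $\Phi_i:\cV_i\to\R^{N_i}$ by $\Phi_ie_w=x_w$ on these paths, and by zero on the others. Then $\Phi_0$ and $\Phi_L$ are identities. For each fixed $k\geq1$, the following event is overwhelming:
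\be
\|\theta(0)\|\leq\rho,\qquad\|\Phi_i^\top\Phi_i-\Pi_k\|\leq1/k\ \text{ for all }i,\qquad\|A_L(0)\Phi_{L-1}\|\leq1/k
\label{eq:event}
\ee
The middle bound follows from Step 3. For the last one, note that $A_L(0)$ is independent of $\Phi_{L-1}$, whose rank is bounded independently of $N$. From now on we work on this event.

For each weight matrix $W$, from layer $a$ to layer $b$, let:
\be
\tilde W(t)=W(0)+\Phi_b\big(\hat W(t)-\hat W(0)\big)\Phi_a^\top
\ee
Then $\tilde\theta(0)=\theta(0)$ and $\|\tilde\theta(t)\|\leq R_1=\rho+4\hat R$, a bound independent of $t$, $k$, and the widths. For $z\in\cV_a$:
\be
\tilde W\Phi_az-\Phi_b\hat Wz=\big(W(0)\Phi_a-\Phi_b\hat W(0)\big)z+\Phi_b\big(\hat W-\hat W(0)\big)(\Phi_a^\top\Phi_a-\Id)z
\ee
The first operator on the right is uniformly bounded. It vanishes on the range of $\Pi_{k-1}$ if $W\neq A_L$, and has norm at most $1/k$ if $W=A_L$. Hence, with $C$ independent of $t$, $k$, and the widths:
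\be
|\tilde W\Phi_az-\Phi_b\hat Wz|+|\Phi_a^\top\Phi_az-z|\leq C\big(|z|/k+|z-\Pi_{k-1}z|\big)
\label{eq:inter}
\ee
As $k\to\infty$, the right-hand side tends to zero uniformly on compact subsets of $\cV_a$.

Fix a time $t_*$. For $t\leq t_*$, the columns of $\hat H_i$, $\hat B_i$, and $\hat A_j\cdots\hat A_{i+1}\hat B_i$ range over compact sets. Applying Equation \ref{eq:inter} to one factor at a time gives:
\be
\tilde H_i=\Phi_i\hat H_i+o(1),\quad\tilde B_i=\Phi_i\hat B_i+o(1),\quad\tilde P=\hat P+o(1),\quad\tilde\cK=\hat\cK+o(1)
\label{eq:close}
\ee
Here $o(1)$ tends to zero in norm as $k\to\infty$, uniformly in $t\leq t_*$, in the widths, and on the event of Equation \ref{eq:event}. It follows that:
\be
\tilde A_i'=\Phi_i\hat B_i\hat G\hat H_{i-1}^\top\Phi_{i-1}^\top=\tilde B_i\tilde G\tilde H_{i-1}^\top+o(1)
\ee
and in the same way $\tilde C_i$ satisfies its equation up to $o(1)$. On the ball $\|\theta\|\leq R_1+1$, the vector field has a Lipschitz constant independent of the widths. By Gronwall's inequality, for large $k$ the true solution stays in this ball on $[0,t_*]$, and $\|\theta-\tilde\theta\|=o(1)$ there. Changing the data by at most $\delta$ changes the vector field on the ball by $O(\delta)$, and so adds $O(\delta)$ to this estimate.

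\medskip\noindent{\it Step 5: Conclusion.} Take $\zeta$ from Lemma 1 for $R_1+1$, $\gamma$, and the bounds $\lambda/2$ and $2\Lambda$. By Equation \ref{eq:model}, choose $t_*$ with $\hat F(t_*)\leq\zeta/2$. Then choose $k$ large and $\delta$ small. By Equations \ref{eq:model} and \ref{eq:close} and the Gronwall estimate, the true solution satisfies $\cK\geq3\gamma/4$ on $[0,t_*]$ and $F(t_*)\leq\zeta$. Lemma 1 gives convergence, and $\cK\geq\gamma/2$ at all times. This yields Equation \ref{eq:main}. Since $k$ is now fixed, the event of Equation \ref{eq:event} has the required probability. \done

\subsection{Arbitrary Data with One Output: ${\cal A}[n,N_1,\ldots,N_{L-1},1]$}

We return to the limit of small initial weights, in which deep chains oscillate. With one output, width restores convergence for arbitrarily correlated inputs, and the width needed does not grow with their number.

\head{Theorem 6:} There are $c,N_*>0$, depending only on $L$, $\kappa$, and the gains, with the following property. Let $m=1$, let $n$ and the data be arbitrary with $\Sigma_{TI}\neq0$, and let $N\geq N_*$. With probability at least $1-e^{-cN}$ over a Gaussian initialization $\bar\theta$, ARBP started from $\epsilon\bar\theta$ converges exponentially to a global minimum for all sufficiently small $\epsilon>0$.

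\head{Proof:} Let $v=\Sigma_{TI}^\top/|\Sigma_{TI}|$ and $b=15L^2$. Let $\theta^\circ(s)$ solve Equation \ref{eq:sys} from $\bar\theta$, with $G$ frozen at $v^\top$, and let $p(s)=P^\circ(s)v$. We first show that $p$ is unbounded above for $s\geq0$, with the stated probability.

In the frozen system $A_1$ is constant on $v^\perp$. Replacing $A_1$ by $A_1v$ gives the system with $G=1$ for a network with one input and one output. This network has a Gaussian initialization, and its input-output map is $p$. Apply Theorem 5 to it with $\Sigma=1$ and $\Sigma_{TI}=\alpha=(b\rho)^L+1$, where $\rho$ is the bound in Equation \ref{eq:event}. The resulting trajectory follows the frozen one, with $ds/dt=\alpha-p>0$. Hence $p(s_1)>(b\rho)^L$ for some $s_1>0$.

Whenever $p>(b\rho)^L$, the largest forward norm $r$ in this network exceeds $b\rho$. Lemma 2 then gives $dp/ds=\cK(1)\geq(b\rho)^{2L-2}/8$ and $p\geq r^L/2$. Both inequalities therefore hold from $s_1$ on. If the frozen solution exists for all $s\geq0$, the first shows that $p$ is unbounded. Otherwise $r$ is unbounded, and the second shows the same.

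Now let $\bar\rho=\|\bar\theta\|$, and choose $s_2\geq0$ with $p(s_2)>(b\bar\rho)^L$. Let $\theta$ be the true trajectory from $\epsilon\bar\theta$. In the time $s=\epsilon^{L-2}|\Sigma_{TI}|t$, the function $\theta/\epsilon$ solves the frozen system up to a polynomial perturbation multiplied by $\epsilon^L$. So it tends to $\theta^\circ$ uniformly on $[0,s_2]$ as $\epsilon\to0$. Write ${\cal E}={\cal E}_0-|\Sigma_{TI}|Pv+\frac12P\Sigma P^\top$. For small $\epsilon$, at the time corresponding to $s_2$:
\be
{\cal E}={\cal E}_0-\epsilon^L|\Sigma_{TI}|\big(p(s_2)+o(1)\big)<{\cal E}_0-|\Sigma_{TI}|(b\epsilon\bar\rho)^L
\ee
Any state whose error is below the last expression has $\max_i\|A_i\|>b\epsilon\bar\rho$. By Lemma 2, $\cK\geq(b\epsilon\bar\rho)^{2L-2}/8$ at such a state of the trajectory, so the error cannot increase there. The trajectory thus remains below this level, and Theorem 1 and Equation \ref{eq:rate} complete the proof. \done

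\subsection{Arbitrary Data with Graded Initial Weights}

If the layers may start at different scales, ARBP converges for all data and any number of outputs, without randomness or large widths.

\head{Theorem 7:} Consider ARBP with arbitrary depth, number of outputs, and data.
\begin{enumerate}
\item Suppose that $N_0\leq\cdots\leq N_{L-1}$ and that $\mu_i^2=\lambda_{N_{i-1}}(D_i)>0$ for $i<L$. With $R$ as in Equation \ref{eq:R}, suppose that:
\be
q=\sum_{j=1}^{L-1}\frac{\sqrt j\,R^{j-1}\|K_j\|}{\mu_1\cdots\mu_j}<1
\ee
Then $\cK\geq(1-q)(\mu_1\cdots\mu_{L-1})^2$ at all times, and the trajectory converges exponentially to a global minimum.
\item Let $\bar A_1,\ldots,\bar A_{L-1}$ be injective, and let $\bar A_L$ and the $\bar C_i$ be arbitrary. The hypotheses of part 1 hold for all small $\epsilon>0$ if:
\be
A_i(0)=\epsilon^{2^{i-1}}\bar A_i,\qquad C_i(0)=\epsilon^{2^i}\bar C_i
\label{eq:graded}
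\ee
\item Suppose only that $\bar A_{L-1}\cdots\bar A_1$ is injective, which is generic when every hidden layer has at least $n$ neurons. For all small $\epsilon>0$, exponential convergence to a global minimum holds on an open neighborhood of the point given by Equation \ref{eq:graded} with all $\bar C_i=0$.
\end{enumerate}

\head{Proof:} Since $A_iA_i^\top\succeq D_i$, we have $s_{\min}(H_j)\geq\mu_1\cdots\mu_j$ for $j<L$ at all times. Given an $m\times n$ matrix $X$, let:
\be
U_j=B_jXH_{j-1}^\top,\qquad Z_0=0,\qquad Z_j=U_jH_{j-1}+A_jZ_{j-1},\qquad\nu^2=\sum_{j=1}^L|U_j|^2
\ee
Then $Z_L=\cK(X)$ and $\langle B_1X,Z_1\rangle=|U_1|^2$. Using $A_{j+1}^\top B_{j+1}=B_j-K_jB_{j+1}$, we get:
\be
\langle B_{j+1}X,Z_{j+1}\rangle=|U_{j+1}|^2+\langle B_jX,Z_j\rangle-\langle K_jB_{j+1}X,Z_j\rangle
\ee
Summing over $j$:
\be
\langle X,\cK(X)\rangle=\nu^2-\sum_{j=1}^{L-1}\langle K_jB_{j+1}X,Z_j\rangle
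\ee
Now $|B_{j+1}X|\leq\nu/(\mu_1\cdots\mu_j)$, and by Theorem 1, $|Z_j|\leq R^{j-1}\sum_{i\leq j}|U_i|\leq\sqrt j\,R^{j-1}\nu$. So $\langle X,\cK(X)\rangle\geq(1-q)\nu^2$. Since $\nu\geq|U_L|\geq\mu_1\cdots\mu_{L-1}|X|$, part 1 follows.

For part 2, Weyl's inequality gives $\mu_i^2\geq s_{\min}(A_i(0))^2-\|C_i(0)\|^2$. For small $\epsilon$, the product $\mu_1\cdots\mu_j$ is thus at least a positive constant times $\epsilon^{2^j-1}$. On the other hand $\|K_j\|=O(\epsilon^{2^j})$ and $R=O(1)$. Hence $q=O(\epsilon)$.

For part 3, let $Q_i$ be an isometry from $\R^n$ onto the range of $\bar A_i\cdots\bar A_1$ for $0<i<L$, and let $Q_0$ and $Q_L$ be identities. Part 2 applies to the network ${\cal A}[n,\ldots,n,m]$ started from $A_i^*(0)=Q_i^\top A_i(0)Q_{i-1}$ and $C_i^*(0)=0$. Define:
\be
A_i(t)=A_i(0)+Q_i\big(A_i^*(t)-A_i^*(0)\big)Q_{i-1}^\top,\qquad C_i(t)=Q_iC_i^*(t)Q_{i+1}^\top
\ee
Then $A_iQ_{i-1}=Q_iA_i^*$, $H_i=Q_iH_i^*$, and $B_i=Q_iB_i^*$. So this is the solution of the original system, and it has the same $P$ and $\cK$ as the reduced one. It is bounded, $\cK$ is bounded below by a positive constant, and $F\to0$. Continuous dependence on a finite time interval, followed by Lemma 1, extends the conclusion to nearby initial conditions. \done

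\section{Discussion}

\subsection{Fixed versus Adaptive Learning Channels}

For fixed random feedback, convergence results include those for shallow networks and chains \cite{lillicrap,rbp}, deep linear networks with diagonal weights \cite{girotti}, wide networks with one hidden layer \cite{song}, and matrix factorization \cite{garg}. Wide limits are described by mean field methods in \cite{bordelon}. These results do not apply to Equation \ref{eq:sys}, in which the feedback matrices change as much as the forward ones.

ARBP with weight decay is the Kolen--Pollack algorithm \cite{kolen,akrout}, in which the $K_i$ are driven to zero. Its skipped analogue is studied in \cite{webster,casnici1}, mainly with regard to the alignment of the two channels. A recent theorem \cite{casnici2} shows that direct feedback weights track the backpropagation map under a different rule. That rule reads the transposed forward weights, and the theorem assumes bounded forward weights and a separation of time scales. Theorems 4--7 show that the global minimum can be reached while the initial asymmetry is conserved forever. We know of no earlier convergence theorem for Equation \ref{eq:sys} in deep networks with several inputs and outputs and independently initialized channels.

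\subsection{Relation to the Theory of Gradient Descent}

Several of our tools have antecedents. The use of conservation laws and of a one-dimensional equation in Theorems 2 and 3 follows \cite{sym}. The decomposition into modes comes from \cite{saxe}, and boundedness of the gradient flow is proved in \cite{bah}. The idea of obtaining rates from the spectrum of conserved matrices, used in Theorems 4 and 7, is developed for gradient flow in \cite{min}; see also \cite{zhang}.

The closest methodological predecessor of Theorem 5 is the work of Chizat, Colombo, Fern\'andez-Real, and Figalli \cite{chizat}, who represent wide linear networks trained by gradient descent as deterministic networks on $\ell^2$. The path space is a version of the Fock space of free probability \cite{vdn}, and Step 3 uses the Gaussian conditioning method \cite{bolthausen,yang}. In \cite{chizat} the limit system is itself a gradient system. Ours is not, and the decrease of the error comes instead from positivity in the path basis. Likewise, the sublevel set argument ending the proof of Theorem 6 is related to the deficiency margin of \cite{arora}.

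\section{Conclusion}

Small initial weights do not by themselves make an adaptive learning channel behave like backpropagation. In a deep chain, ARBP is almost certain to be caught on a closed orbit near the origin. In wide networks, both ARBP and ASRBP reach the global minimum from independent random weights, at any depth, under the conditions given above.

The general linear problem is not completely closed. With two or more hidden layers, we do not know whether Theorem 5 holds for all non-commuting data, since the modes then interact and positivity is lost. The width threshold in that theorem depends on the data and the gains, and we have not estimated it. Finally, all the results concern the averaged equations in continuous time. Finite learning rates and non-linear neurons require further work.

\end{document}
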